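\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\RU}{\mathbf U}
\newcommand{\RY}{\mathbf Y}
\newcommand{\RZ}{\mathbf Z}
\newcommand{\sh}{\mathsf s}
\newcommand{\En}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}
\title{Exact deconvolution of linear systems with quantized input:\\ the noise threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
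A finite-dimensional linear system with one input and one output starts at rest, is driven by i.i.d.\ symbols from a finite alphabet, and is observed in white Gaussian noise. We give a formula for the equivocation rate of the input, valid for any position of the poles. If no unstable pole is a root of a nonzero polynomial whose coefficients are differences of input symbols, the formula is a reflection law: take the equivocation of the system with the unstable poles reflected into the unit disc, subtract the logarithms of the moduli of those poles, and truncate at zero. The noise level at which the equivocation becomes positive is a sharp threshold. Below it, the error probability of the optimal causal decoder tends to zero as the delay grows, uniformly in time. Above it, every decoder has an error floor. Among the systems with no zeros on the unit circle, those with a positive threshold are characterized by a Diophantine condition.
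\end{abstract}

\section{Introduction}
To deconvolve the system
\begin{equation}\label{conv}
x(t)=\int_0^t\mathcal K(t-s)u(s)\,ds
\end{equation}
is to recover $u$ from noisy measurements of $x$. If $u$ is piecewise constant with values in a finite alphabet, the system acts as an encoder and deconvolution becomes decoding. Fagnani and Fosson \cite{FF} developed this viewpoint for the integrator $\mathcal K=1$. They proposed two reduced versions of the BCJR algorithm \cite{BCJR}, computed their asymptotic error rates, and compared them by simulation with the optimal causal decoder.

In that work the information theoretic limit is obtained numerically, and for one kernel. A good code has a threshold, below which its error rate vanishes. Can a linear system, which was not designed as a code, behave in this way? Which systems do, and where is the threshold?

Two extreme cases are understood. A stable system always has an error floor, because one wrong symbol changes the output by a signal of finite energy (see \cite{For}). For a sufficiently unstable system, the rescaled state converges to a point of a Cantor set which determines the input (see \cite{SM1}), so the noise is harmless. We know of no earlier determination of the threshold between these extremes. Iterated function systems and number theory were brought to input reconstruction in \cite{DPB,DMB}, but for a worst-case notion of invertibility with quantized outputs.

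In this paper we treat every finite-dimensional system with scalar input and output. The first order system $x_{k+1}=ax_k+u_k$, with equiprobable inputs in $\{0,1\}$, already shows the picture. Let $E_a(\sigma)$ be the conditional entropy per symbol of the input, given the output in noise of variance $\sigma^2$. If $|a|\le1$, or if $a$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$, there is an error floor at every noise level. For every other real $a$,
\begin{equation}\label{scalar}
E_a(\sigma)=\max\big\{0,\ E_{1/a}(|a|\sigma)-\log|a|\big\}.
\end{equation}
Thus the unstable pole supplies $\log|a|$ nats of redundancy per symbol, and none of it is wasted. In particular, an arbitrarily small displacement of the pole of the integrator can remove its error floor.

We prove three theorems. Theorem \ref{Tformula} extends (\ref{scalar}) to all systems, including those with repeated, marginal or arithmetically exceptional poles. Theorem \ref{Tdecoding} shows that the resulting threshold is the same for off-line decoding and for causal decoding with a large fixed delay. Theorem \ref{Tdioph} decides when the threshold is positive, provided there are no zeros on the unit circle. The results concern optimal decoders; we make no claim on complexity.

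The sum of the logarithms of the unstable poles is familiar from the rate-distortion theory of Gaussian autoregressions \cite{HA}. Our first step, which splits the output into a stationary part and the unstable state, is close to a decomposition in \cite{SM2}. With a discrete input, the difficulty is to prove that the unstable state really carries this much information. In the limit $\sigma=\infty$, formula (\ref{scalar}) amounts to the dimension formula for Bernoulli convolutions without exact overlaps, due to Hochman \cite{Hoc} for algebraic parameters and to Varj\'u \cite{Var} for transcendental ones. The exact overlaps conjecture on the line was recently proved by OpenAI \cite{OAI} and by Kittle and Kogler \cite{KK}, and Rapaport \cite{Rap} extended the method to diagonal matrices. We need a version conditioned on the noisy observations, for an arbitrary expanding matrix. We prove it in full, building on the entropy inequality and the choice of blocks introduced in \cite{OAI,KK}.

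Section 2 sets up the problem. Section 3 states the results and works out some examples. Section 4 contains the theoretic analysis. The conditional overlaps theorem and one construction are postponed to the Appendix.

\subsection{Notation}
Logarithms are natural. $H$ and $I$ denote entropy and mutual information, and $[t]_+=\max\{t,0\}$. The binary entropy $H_2$ satisfies $H_2(t)\le2\sqrt t$. We write $\Var(\Xi|F)=\E|\Xi-\E(\Xi|F)|^2$. The constant $C$ may change from line to line.

For a vector $x$, $\fl x$ is its coordinatewise integer part in a fixed basis. A conditional entropy of $\fl\Xi$ changes by a bounded amount if we change the basis, add a bounded random vector to $\Xi$, or add a vector known from the conditioning. We use this without comment.

\section{Statement of the problem}
\subsection{The system and the source}
If $\mathcal K$ has a rational Laplace transform and $u$ is constant between sampling instants, the samples of (\ref{conv}) are the output of a system of the following kind.

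\begin{assumption}
The state $X_k\in\R^d$, $d\ge1$, and the measurements $Y_k\in\R$ satisfy
\[
X_0=0,\qquad X_{k+1}=AX_k+bU_k,\qquad Y_k=cX_k+N_k\quad(k\ge1),
\]
where the known triple $(A,b,c)$ is reachable and observable.
\end{assumption}

\begin{assumption}
The $U_k$ are i.i.d.\ on a finite set $\mathcal U\subset\R$, $|\mathcal U|\ge2$, and each symbol has probability at least $\pi_*>0$. The $N_k$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of the input.
\end{assumption}

Both assumptions hold throughout. Put $\RU_K=(U_0,\dots,U_{K-1})$ and $\RY_K=(Y_1,\dots,Y_K)$. The transfer function is $G(z)=c(zI-A)^{-1}b=q(z)/p(z)$, where $p$ is the characteristic polynomial of $A$, $q\ne0$ and $\deg q<d$. Observability has the following consequence.
\begin{itemize}
\item[(O)] For $k\ge d$, the state at time $k$ is a fixed linear function of the last $d$ noiseless outputs and the last $d-1$ inputs. Hence, for bounded inputs, $\Var(X_k|\RY_k)$ is bounded in $k$.
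\end{itemize}

Split $\R^d=V^+\oplus V^0\oplus V^-$ according to whether the eigenvalues have modulus greater than, equal to, or less than $1$, and write $x=x^++x^0+x^-$. Since $b$ is cyclic, there are finitely many $A$-invariant subspaces $W\subseteq V^+$. We set
\[
\chi(W)=\log\big|\det (A|_W)\big|,\qquad \chi=\chi(V^+)=\sum_{|\lambda|>1}\log|\lambda|,
\]
where the poles $\lambda$ are counted with multiplicity.

Let $\mathcal D=\mathcal U-\mathcal U$. An \emph{error word} is a nonzero $e=(e_0,\dots,e_{\ell-1})\in\mathcal D^\ell$, and its \emph{error polynomial} is $e(z)=\sum_ke_kz^{\ell-1-k}$. We denote by $x_k(e)$ the state at time $k$ under the input $e$, so that $x_\ell(e)=e(A)b$.

\subsection{Error Evaluation: Error Rate and Equivocation}
A decoder computes an estimate $\widehat\RU_K$ from $\RY_K$. Its error rate, which is the BER for a binary alphabet, is $\Prob_b=\frac1K\sum_{k<K}\Prob(\widehat U_k\ne U_k)$. The optimal causal decoder with delay $k_0$ chooses the most probable value of $U_k$ given $\RY_{k+1+k_0}$. This is the rule implemented by the causal BCJR algorithm of \cite{FF}. We call $\beta(k,k_0)$ its error probability.

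Let $\mathcal H_K(\sigma)=H(\RU_K|\RY_K)$. Once $U_0,\dots,U_{k-1}$ are known, their effect can be subtracted and the problem restarts at time $k$. Therefore $\beta(k,k_0)$ is nondecreasing in $k$, and the chain rule gives $\mathcal H_K=\sum_{j=1}^KH(U_0|\RY_j)$. So $\mathcal H_K$ is nondecreasing in $K$, and the \emph{equivocation}
\begin{equation}\label{equiv}
E_G(\sigma)=\lim_K\frac{\mathcal H_K(\sigma)}K=\inf_K\frac{\mathcal H_K(\sigma)}K=H(U_0|Y_1,Y_2,\dots)
\end{equation}
exists. It is nondecreasing in $\sigma$. The \emph{threshold} is
\[
\sigma_c=\sup\{\sigma>0:E_G(\sigma)=0\}\in[0,\infty],\qquad \sup\emptyset=0 .
\]

\subsection{The filtered output and the reflected system}
Let $\sh$ be the forward shift. By the Cayley--Hamilton theorem,
\begin{equation}\label{arma}
Z_k:=(p(\sh)Y)_k=(q(\sh)U)_k+(p(\sh)N)_k,\qquad k\ge1 .
\end{equation}
The vector $\RZ_K=(Z_1,\dots,Z_{K-d})$ is a function of $\RY_K$. The pair $(U,Z)$ is stationary, so $H(\RU_K|\RZ_K)$ is subadditive in $K$. The same holds for $H(X_K^+\bmod W|\RZ_K)$ when $W\subseteq V^+$ is invariant. Taking the difference, we see that
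\[
h_W(\sigma)=\lim_K\frac1KH\big(\RU_K\,\big|\,\RZ_K,\ X_K^+\bmod W\big)
\]
exists. We write $h=h_{V^+}=\inf_K\frac1KH(\RU_K|\RZ_K)$. Clearly $0\le h_W\le h$.

The \emph{reflected system} has transfer function
\[
G^*=\frac q{p^*},\qquad p^*(z)=p(z)\prod_{|\lambda|>1}\frac{\bar\lambda z-1}{z-\lambda}.
\]
The polynomial $p^*$ is real and of degree $d$. Its roots lie in the closed unit disc, and $|p^*|=|p|$ on the unit circle.

\section{The Noise Threshold}
\subsection{The equivocation}
\begin{theorem}\label{Tformula}
For every $\sigma>0$ we have $h(\sigma)=E_{G^*}(\sigma)$ and
\[
E_G(\sigma)=\max_W\big\{h_W(\sigma)-\chi(W)\big\},
\]
where $W$ ranges over the $A$-invariant subspaces of $V^+$.
\end{theorem}

A term with $W\ne V^+$ can be positive only if two finite inputs produce exactly the same unstable state modulo $W$. When this never happens, the formula simplifies.

\begin{corollary}\label{Creflect}
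Suppose that $\chi>0$ and that no unstable pole is a root of an error polynomial. Then
\[
E_G(\sigma)=\big[E_{G^*}(\sigma)-\chi\big]_+ .
\]
If $\chi\ge H(U_0)$, then $\sigma_c=\infty$. Otherwise $\sigma_c$ is the unique solution in $(0,\infty)$ of $E_{G^*}(\sigma)=\chi$.
\end{corollary}

\subsection{Off-line and causal decoding}
\begin{theorem}\label{Tdecoding}
\begin{enumerate}
\item[(a)] If $\sigma>\sigma_c$, there is $\ep>0$ such that $\Prob_b\ge\ep$ for every $K$ and every decoder.
\item[(b)] If $\sigma<\sigma_c$, then $\lim_{k_0\to\infty}\sup_k\beta(k,k_0)=0$. In particular, the infinite output determines the whole input almost surely.
\end{enumerate}
\end{theorem}

\subsection{Systems with a positive threshold}
An error word $e$ of length $\ell$ is \emph{neutral} if $x_\ell^+(e)=0$. Equivalently, $p_+(z)=\prod_{|\lambda|>1}(z-\lambda)$ divides $e(z)$. The \emph{energy} and the \emph{residue} of $e$ are
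\[
\En(e)=\sum_{k=1}^\ell|x_k(e)|^2,\qquad r(e)=|x_\ell^0(e)| .
\]
Since $be_k=x_{k+1}-Ax_k$, the number $w(e)$ of nonzero letters satisfies $1\le w(e)\le C\En(e)$. Hence the following condition does not depend on the choice of norm.
\begin{itemize}
\item[(D)] There is $C$ such that $r(e)\ge\exp(-C\En(e))$ for every neutral word $e$.
\end{itemize}

\begin{theorem}\label{Tdioph}
\begin{enumerate}
\item[(a)] If $\sigma_c>0$, then \textup{(D)} holds.
\item[(b)] If there is no neutral word, then $\sigma_c>0$.
\item[(c)] If $G$ has no zeros on the unit circle, then $\sigma_c>0$ if and only if \textup{(D)} holds.
\end{enumerate}
\end{theorem}

\subsection{Examples and comparisons}
\begin{corollary}\label{Croots}
Suppose that the poles on the unit circle, if any, are roots of unity. Then $\sigma_c>0$ if and only if $p_+$ divides no error polynomial.
\end{corollary}
\begin{proof}
One direction is Theorem \ref{Tdioph}(b). For the other, let $p_+$ divide $e(z)$, and let $M>\deg e$ be a common multiple of the orders of those roots of unity. Then $e(z)\prod_{i=0}^{d-1}(1-z^{2^iM})$ is the polynomial of a neutral word with zero residue. So (D) fails.
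\end{proof}

\begin{corollary}\label{Cscalar}
Let $G(z)=1/(z-a)$, and let the input be uniform on $\{0,1\}$. If $|a|\le1$ or $a$ is a root of an error polynomial, then $\sigma_c=0$. For all other real $a$, formula \textup{(\ref{scalar})} holds, $0<\sigma_c<\infty$ if $|a|<2$, and $\sigma_c=\infty$ if $|a|\ge2$. As $a\downarrow1$ through these values, the critical signal-to-noise ratio satisfies
\[
\sigma_c^{-2}\sim8\log\frac1{a-1}.
\]
\end{corollary}
\begin{proof}
Since $G^*(z)=a^{-1}/(z-1/a)$, everything except the last claim follows from Corollaries \ref{Creflect} and \ref{Croots}. For $1<a<2$ we bound $E_{1/a}(a\sigma_c)=\log a$ by means of (\ref{equiv}).

For an upper bound, keep only $Y_1$ and use $H_2(t)\le4\sqrt{t(1-t)}$. For a lower bound, reveal $U_0+U_1$ and all later inputs. With probability $1/2$ two equiprobable inputs remain, and their outputs are at squared distance $2a/(a+1)\le a^2$. Using $H_2(t)\ge\min\{t,1-t\}$, we obtain
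\[
\frac14\erfc\Big(\frac1{2\sqrt2\,\sigma_c}\Big)\le\log a\le2\exp\Big(-\frac1{8a^2\sigma_c^2}\Big).
\]
The left inequality forces $\sigma_c\to0$ as $a\downarrow1$. The claim follows by taking logarithms.
\end{proof}

For instance, every rational $a\in(1,2)$ has a positive finite threshold. The golden ratio and the integrator of \cite{FF} have threshold zero. The next example shows that the absence of errors of finite energy is not enough.

\begin{corollary}\label{Cosc}
The undamped oscillator $G(z)=1/(z^2-2z\cos\theta+1)$ has $\sigma_c=0$ for every $\theta\in(0,\pi)$.
\end{corollary}

The proof is in Section \ref{Sosc}. Suppose that $\exp(i\theta)$ is not a root of an error polynomial. Then the noiseless outputs of any two distinct infinite inputs are at infinite $\ell^2$ distance. Indeed, by (\ref{arma}) a finite distance forces the inputs to differ in finitely many places, and this leaves a nonzero residue. The gap between such pairwise separation and recovery is studied, for other signal spaces, in \cite{LPP}.

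\begin{remark}
We do not know whether some system without unstable poles satisfies \textup{(D)}. Theorem \ref{Tdecoding} does not cover $\sigma=\sigma_c$.
\end{remark}

\section{The Noise Threshold: Theoretic Analysis}
\subsection{Gaussian channels}
We first recall three facts. Let $\Xi$ be a finitely valued random vector and $F$ any random variable. Let $N$ be a white Gaussian vector of variance $\sigma^2$ per coordinate, independent of the other variables.
\begin{itemize}
\item[(G1)] \cite[Chapter 9]{CT} If $\Xi$ lies in a subspace of dimension $m$, then
\[
I(\Xi;\Xi+N|F)\le\frac m2\log\Big(1+\frac{\Var(\Xi|F)}{m\sigma^2}\Big)\le\frac{\Var(\Xi|F)}{2\sigma^2}.
\]
\item[(G2)] If $\Xi=\Xi'+\Xi''$, then
\[
I(\Xi;\Xi+N|F)\le I(\Xi';\Xi'+N/\sqrt2\,|F)+I(\Xi'';\Xi''+N/\sqrt2\,|F).
\]
To see this, split $N$ into two independent halves and disclose the two noisy summands separately.
\item[(G3)] \cite{GSV} The derivative of $I(\Xi;\Xi+N|F)$ with respect to $\gamma=\sigma^{-2}$ is $\frac12\Var(\Xi|\Xi+N,F)$, which is nonincreasing in $\gamma$.
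\end{itemize}

A system without unstable poles transmits little information about a weak input.

\begin{lemma}\label{Lweak}
Let $(A_0,c_0)$ be an observable pair of dimension at most $d$, with $A_0$ of spectral radius at most $1$. Let $\Xi_0=0$ and $\Xi_{k+1}=A_0\Xi_k+\omega_k$, where the $\omega_k$ are finitely valued, independent of the noise, and $|\omega_k|\le r\le1$. Then, for $K\ge K_0(r)$ and $\alpha=1/(2d+1)$,
\[
I\big(\omega;(c_0\Xi_k+N_k)_{1\le k\le K}\big)\le Cr^\alpha K .
\]
The constant $C$ depends only on $d,A_0,c_0,\sigma$, and $K_0$ does not depend on the law of $\omega$.
\end{lemma}
\begin{proof}
Assume $r>0$ and cut time into blocks of length $M=d\lceil r^{-2\alpha}\rceil$. On each block the noiseless output is a free response plus a forced response. Recall that $\|A_0^k\|=O(k^{d-1})$.

The free response lies in a subspace of dimension at most $d$. By (O), its variance given the earlier measurements is $O(M^{2d-1})$. The forced response has squared norm $O(r^2M^{2d+1})=O(1)$. By the chain rule, (G2) and (G1), each block contributes $O(\log(M+1))=O(\sqrt M)$. For $K\ge M$ there are at most $2K/M$ blocks, and $M^{-1/2}\le r^\alpha$.
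\end{proof}

\subsection{The equivocation}
We begin by separating the stationary information $\RZ_K$ from the unstable state.

\begin{lemma}\label{Lsplit}
If $F$ is a function of $\RU_K$ which determines $\fl{X_K^+}$, then
\begin{equation}\label{splitF}
H(\RU_K|\RZ_K,F)=H(\RU_K|\RY_K,F)+O(\log K).
\end{equation}
Moreover,
\begin{equation}\label{split}
E_G=h-\lim_K\frac1KH\big(\fl{X_K^+}\,\big|\,\RZ_K\big).
\end{equation}
Reachability is not needed for these statements.
\end{lemma}
\begin{proof}
The linear map $\RY_K\mapsto\RZ_K$ has a kernel of dimension $d$. Let $\Pi$ be the orthogonal projection onto it. Then $\RY_K$ is equivalent to $(\RZ_K,\Pi\RY_K)$, and the noise in $\Pi\RY_K$ is independent of $(\RU_K,\RZ_K)$. For $k\le K$, inverting $A$ on $V^+$,
\[
X_k^+=A^{k-K}X_K^+-\sum_{j=k}^{K-1}A^{k-1-j}b^+U_j .
\]
Thus $F$ determines $X_k^+$ up to a bounded error, while $X_k^0+X_k^-=O(K^d)$. By (G1), $I(\RU_K;\Pi\RY_K|\RZ_K,F)=O(\log K)$, which is (\ref{splitF}).

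Now take $F=\fl{X_K^+}$. By (O), $F$ is an integer vector at bounded mean square distance from a function of $\RY_K$, so $H(F|\RY_K)=O(1)$. Therefore
\[
\mathcal H_K=H(\RU_K|\RY_K,F)+O(1)=H(\RU_K|\RZ_K)-H(F|\RZ_K)+O(\log K).\qedhere
\]
\end{proof}

To compute the limit in (\ref{split}) we use the following result, proved in Section \ref{Score}.

\begin{proposition}\label{Pcore}
Let $T$ be a linear map of a finite-dimensional real space $V$, with all eigenvalues of modulus greater than $1$. Let $(\xi_j,\zeta_j)_{j\in\Z}$ be i.i.d., with $\xi_j$ in a finite set $\mathcal A\subset V$ and $\zeta_j$ in a Euclidean space. Put $\zeta=(\zeta_j)_{j\in\Z}$ and $S_n=\sum_{j=0}^{n-1}T^j\xi_j$. For a $T$-invariant subspace $W$, put
\[
\chi_T(W)=\log|\det(T|_W)|,\qquad g_W=\lim_n\frac1nH(S_n\bmod W|\zeta).
\]
Then
\[
\lim_n\frac1nH(\fl{S_n}|\zeta)=\min_W\big\{\chi_T(W)+g_W\big\}.
\]
\end{proposition}

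The inputs are not independent given $\RZ_K$, so the proposition does not apply directly. However, by (\ref{arma}), erasing $d$ consecutive entries of $Z$ breaks the dependence exactly. This remains true with poles on the unit circle.

\begin{proof}[Proof of Theorem \ref{Tformula}]
Let $L>d$ be a prime so large that distinct unstable poles have distinct $L$-th powers, and put $T=A^L|_{V^+}$. Hermite interpolation of the appropriate branches of $z^{1/L}$ expresses $A|_{V^+}$ as a polynomial in $T$. So the two maps have the same invariant subspaces, and $\chi_T(W)=L\chi(W)$. Define
\[
\xi_j=\sum_{i=0}^{L-1}A^{L-1-i}b^+U_{jL+i},\qquad \zeta_j=(Z_{jL+1},\dots,Z_{jL+L-d}).
\]
The pair $(\xi_j,\zeta_j)$ depends only on $U_{jL},\dots,U_{jL+L-1}$ and $N_{jL+1},\dots,N_{jL+L}$. Hence these pairs are i.i.d. Also $X_{nL}^+=\sum_{j=0}^{n-1}T^{n-1-j}\xi_j$. Put $\zeta^n=(\zeta_0,\dots,\zeta_{n-1})$. After reversing the order of the blocks, Proposition \ref{Pcore} gives
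\begin{equation}\label{blocks}
\lim_n\frac{H(\fl{X_{nL}^+}|\zeta^n)}{nL}=\min_W\Big\{\chi(W)+\lim_n\frac{H(X_{nL}^+\bmod W|\zeta^n)}{nL}\Big\}.
\end{equation}

We now restore the erased entries. Let $\delta_L=H(\RU_L|\RZ_L)/L-h$, which tends to $0$. For any function $F$ of $\RU_{nL}$,
\begin{align*}
0\le H(F|\zeta^n)-H(F|\RZ_{nL})&\le I(\RU_{nL};\RZ_{nL}|\zeta^n)\\
&=nH(\RU_L|\RZ_L)-H(\RU_{nL}|\RZ_{nL})\le nL\delta_L .
\end{align*}
By (\ref{split}), the left side of (\ref{blocks}) is therefore within $\delta_L$ of $h-E_G$. The right side is within $\delta_L$ of $\min_W\{\chi(W)+h-h_W\}$. Letting $L\to\infty$ proves the formula.

Finally, realize $G^*$ by an observable system of dimension $d$. Its measurements $Y^*$ satisfy $p^*(\sh)Y^*=q(\sh)U+p^*(\sh)N$. The stationary Gaussian processes $p^*(\sh)N$ and $p(\sh)N$ have the same spectral density, hence the same law. So the two systems have the same $h$. Since $G^*$ has no unstable poles, (\ref{split}) gives $E_{G^*}=h$.
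\end{proof}

If $j$ is the relative degree of $G^*$, then $Y_j^*-N_j$ is a nonzero multiple of $U_0$. By (\ref{equiv}),
\begin{equation}\label{hzero}
h(\sigma)=E_{G^*}(\sigma)\le H(U_0|Y_j^*)\longrightarrow0\qquad(\sigma\to0).
\end{equation}

\begin{proof}[Proof of Corollary \ref{Creflect}]
Let $W\ne V^+$ be invariant. There are an unstable pole $\lambda$ and a nonzero complex linear form $\phi$, vanishing on $W\oplus V^0\oplus V^-$, with $\phi A=\lambda\phi$. Reachability gives $\phi b\ne0$. Now $X_K^+\bmod W$ determines
\[
\phi X_K=\phi b\sum_{k<K}U_k\lambda^{K-1-k},
\]
which determines $\RU_K$ by hypothesis. So $h_W=0$, and Theorem \ref{Tformula} gives the formula.

By (G3), $E_{G^*}$ is a convex nonincreasing function of $\sigma^{-2}$. In view of (\ref{hzero}), it is continuous, and strictly monotone where it is positive. It is at most $H(U_0)$. It tends to $H(U_0)$ as $\sigma\to\infty$, by Lemma \ref{Lweak} applied to $Y^*/\sigma$. The claims on $\sigma_c$ follow.
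\end{proof}

\subsection{The error rate}
\begin{proof}[Proof of Theorem \ref{Tdecoding}]
(a) By Fano's inequality, concavity and (\ref{equiv}),
\[
H_2(\Prob_b)+\Prob_b\log|\mathcal U|\ge\mathcal H_K(\sigma)/K\ge E_G(\sigma)>0 .
\]

(b) Choose $\sigma'>\sigma$ with $E_G(\sigma')=0$. Fix $k$, and put $n=k_0+1$ and $K=k+n$. We first bound the error on the last $n$ outputs, uniformly in $k$.

Let $\varphi(\gamma)$ be the conditional entropy of $\RU_K$ when the first $k$ measurements have noise variance $\sigma^2$ and the last $n$ have variance $1/\gamma$. The chain rule and the monotonicity of $\mathcal H_K$ give
\[
\varphi(\sigma'^{-2})\le\mathcal H_k(\sigma)+\mathcal H_n(\sigma'),\qquad
\varphi(\sigma^{-2})=\mathcal H_K(\sigma)\ge\mathcal H_k(\sigma).
\]
Applying (G3) with $F=\RY_k$, we find that at noise level $\sigma$
\begin{equation}\label{mmse}
\sum_{j=k+1}^K\Var(cX_j|\RY_K)\le\frac{2\mathcal H_n(\sigma')}{\sigma^{-2}-\sigma'^{-2}} .
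\end{equation}

We now pass from outputs to inputs. Given $\RY_K$, let $\widetilde\RU_K$ be an independent sample from the conditional law of $\RU_K$. Put $e=\RU_K-\widetilde\RU_K$, so that $\E(cx_j(e))^2=2\Var(cX_j|\RY_K)$. Call an integer $i$ \emph{good} if $k<i\le K-d$ and $(q(\sh)e)_i=0$, and \emph{bad} otherwise. In this range $(q(\sh)e)_i=(p(\sh)cx(e))_i$, and the left side takes values in a fixed finite set. Fix $\ell\ge1$. By (\ref{mmse}), the expected number of $j\in[k,K)$ within distance $(\ell+1)d$ of a bad integer is at most $C\ell(1+\mathcal H_n(\sigma'))$.

Suppose that $j$ is not of this kind and that $e_j\ne0$. Removing from $q$ any factors of $z$, we see that $(e_j,\dots,e_{j+\ell d-1})$ satisfies a fixed linear recursion of order less than $d$, which can be run in both directions. So it is one of at most $|\mathcal D|^d$ fixed words. None of these has $d$ consecutive zeros, so each has at least $\ell$ nonzero letters. Since $U_i-e_i\in\mathcal U$, a nonzero letter $e_i$ forbids either the least or the greatest value of $U_i$. The $U_i$ are independent, so the event under consideration has probability at most $|\mathcal D|^d(1-\pi_*)^\ell$.

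For $k\le j<K$ we have $\beta(k,k_0)\le\beta(j,K-1-j)\le\Prob(e_j\ne0)$. Averaging over $j$,
\[
\beta(k,k_0)\le C\ell\,\frac{1+\mathcal H_n(\sigma')}n+|\mathcal D|^d(1-\pi_*)^\ell .
\]
The right side does not depend on $k$, and $\mathcal H_n(\sigma')=o(n)$. Let $n\to\infty$ and then $\ell\to\infty$.
\end{proof}

\subsection{The Diophantine condition}
Necessity follows from a comparison of energy and entropy, in the spirit of Thouless \cite{Tho}. Rare copies of a neutral word gain more entropy from their positions than their energy can reveal, unless the residues give them away.

\begin{proof}[Proof of Theorem \ref{Tdioph}(a)]
Fix $\sigma$ with $E_G(\sigma)=0$. The constants below may depend on $\sigma$, but not on the word. Let $e$ be a neutral word with length $\ell$, support $J$, weight $w=|J|$, energy $\En$ and residue $r$. We may assume $r\le1$.

Choose $v,v'\in\mathcal U^J$ with $v'-v=e$ on $J$, and let $P,P'$ be their probabilities under the source. Replacing $e$ by $-e$ if necessary, we have $P'\ge P\ge\pi_*^w$. Since $|J-J|\le w^2$, a greedy choice gives a set $\mathcal T\subseteq\{0,\dots,K-\ell\}$ of size at least $(K-\ell)/w^2$ such that the sets $t+J$, $t\in\mathcal T$, are disjoint.

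Let $0<\ep\le1/2$. Independently for each $t\in\mathcal T$ at which $\RU_K$ reads $v'$ on $t+J$, overwrite $v'$ by $v$ with probability $\ep P/((1-\ep)P')$. Let $B_t$ be the indicator of this overwriting, and let $\RU^\circ$ be the resulting sequence. Given $\RU^\circ$, the $B_t$ are independent. They are Bernoulli$(\ep)$ at the positions where $\RU^\circ$ reads $v$, and zero elsewhere. The expected number $n_K$ of such positions is at least $(K-\ell)\pi_*^w/w^2$, and
\begin{equation}\label{genie}
\mathcal H_K\ge H(B|\RU^\circ,\RY_K)=n_KH_2(\ep)-I(B;\RY_K|\RU^\circ).
\end{equation}

Given $\RU^\circ$, the measurement $Y_k$ is equivalent to $\sum_tB_t\psi_{k-t}+N_k$, where $\psi$ is the output produced by $e$ followed by zeros. Write $\psi=\psi'+\psi''$, where $\psi''_k=cA^{k-\ell}x_\ell^0(e)$ for $k\ge\ell$ and $\psi''_k=0$ otherwise. As $e$ is neutral, $\|\psi'\|_2^2\le C\En$.

By conditional independence, the part of the signal due to $\psi'$ has conditional variance at most $Cn_K\ep\En$. The part due to $\psi''$ is the output of the observable pair $(A|_{V^0},c|_{V^0})$ driven by inputs of norm at most $r$. By (G2), (G1) and Lemma \ref{Lweak}, for large $K$,
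\[
I(B;\RY_K|\RU^\circ)\le C_1n_K\ep\En+Cr^\alpha K .
\]
Take $\ep=\exp(-1-C_1\En)$. Then (\ref{genie}) gives $\mathcal H_K\ge n_K\ep-Cr^\alpha K$. Since $\mathcal H_K=o(K)$,
\[
Cr^\alpha\ge\pi_*^w\,w^{-2}\exp(-1-C_1\En).
\]
As $1\le w\le C\En$, this is (D).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tdioph}(b) and (c)]
By (\ref{hzero}), for small $\sigma$ all the terms with $W\ne\{0\}$ in Theorem \ref{Tformula} are negative. For such $\sigma$, (\ref{splitF}) gives
\begin{equation}\label{lownoise}
E_G(\sigma)=h_{\{0\}}(\sigma)=\lim_K\frac1KH(\RU_K|\RY_K,X_K^+).
\end{equation}
If there is no neutral word, then $X_K^+$ determines $\RU_K$. This proves (b).

For (c), assume (D) and that $q$ has no zeros on the unit circle. For $e\in\mathcal D^K$ let $\Delta(e)=\sum_{k=1}^K(cx_k(e))^2$. Extend $e$ by zeros to $\Z$. Parseval's identity gives $\|e\|_2\le C\|q(\sh)e\|_2$. The entries of $q(\sh)e$ with index in $[1,K-d]$ equal those of $p(\sh)cx(e)$. At most $2d$ other entries are nonzero, and they are bounded. Hence $\|e\|_2^2\le C(1+\Delta(e))$, and (O) yields
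\[
\En(e)\le C(1+\Delta(e)).
\]

For $u\in\mathcal U^K$ and $t\ge1$, let $\mathcal B(u,t)$ be the set of $u'\in\mathcal U^K$ with $x_K^+(u'-u)=0$ and $\Delta(u'-u)\le t$. Two distinct elements differ by a neutral word with $\Delta\le4t$, hence with energy at most $Ct$. By (D), the $V^0$ components of their final states are at least $\exp(-Ct)$ apart. These components all lie in a ball of radius $C\sqrt t$. Comparing volumes,
\[
|\mathcal B(u,t)|\le\exp(C_2t),
\]
where $C_2$ does not depend on $u,t,K,\sigma$.

Among the inputs with the given value of $X_K^+$, let $\widehat\RU$ be one whose noiseless output is closest to $\RY_K$. Put $\tau=\fl{\Delta(\widehat\RU-\RU_K)}+1$. A fixed competitor at squared output distance $\Delta$ is at least as close as the true input with probability at most $\exp(-\Delta/(8\sigma^2))$. So
\[
\Prob(\tau=t)\le\exp\Big(C_2t-\frac{t-1}{8\sigma^2}\Big).
\]
If $8C_2\sigma^2<1$, then $\E\tau$ is bounded in $K$. Since $\RU_K\in\mathcal B(\widehat\RU,\tau)$,
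\[
H(\RU_K|\RY_K,X_K^+)\le H(\tau)+C_2\E\tau=O(1).
\]
By (\ref{lownoise}), $E_G(\sigma)=0$ for small $\sigma$. The converse is part (a).
\end{proof}

\section{Appendix}
\subsection{Entropy lost under addition}
Let $T$ and $V$ be as in Proposition \ref{Pcore}, with $d'=\dim V\ge1$. Choose an inner product with $\rho=\|T^{-1}\|<1$, and take integer parts in an orthonormal basis. Put
\[
\Omega=\{w\in V:\sqrt{d'}\le|w|\le\sqrt{d'}\,\|T\|\}.
\]
For a finitely supported law $\mu$ and a set $D\subseteq V$, let $m(\mu,D)$ be the maximum of $\Prob(\Xi-\Xi'\in D)$ over all couplings of $\mu$ with itself. It is monotone and subadditive in $D$. It is continuous in $\mu$ among the laws carried by a fixed finite set.

The next lemma is a version, for an arbitrary expanding map, of \cite[Lemma 3.2]{OAI}, \cite[Theorem 1.3]{KK} and \cite[Theorem 3.4]{Rap}. The proof uses random refining partitions as in \cite{OAI,KK} and threshold tests as in \cite{KK}.

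\begin{lemma}\label{Lpairs}
For each $k\ge1$ there is $C_k=C_k(T)>0$ such that, if $\Xi_1,\dots,\Xi_k$ are i.i.d.\ with a finitely supported law $\mu$ and $\Sigma=\sum_i\Xi_i$, then
\[
k\big(H(\Xi_1)-H(\fl{\Xi_1})\big)\le H(\Sigma)+C_k\Big(1+\sum_{t\ge0}m(T^t\mu,\Omega)\Big).
\]
\end{lemma}
\begin{proof}
We first show that independent, finitely valued real variables $\eta_1,\dots,\eta_k$ satisfy
\begin{equation}\label{local}
\int_0^1H\Big(\fl{\eta_1+\theta}\,\Big|\sum_i\eta_i\Big)d\theta\le4\sum_i\E|\eta_i-\E\eta_i| .
\end{equation}
We may center the variables. Put $\eta=\eta_1$ and $\eta'=\sum_{i>1}\eta_i$. The indicators of the events $\{\eta\ge j-\theta\}$, $j\in\Z$, determine $\fl{\eta+\theta}$. So the left side of (\ref{local}) is at most $\int_\R H(\mathbf 1_{\eta\ge t}|\eta+\eta')\,dt$. For $t>0$, condition only on whether $\eta+\eta'\ge t/2$. Using $H_2(x)\le2\sqrt x$ and then independence,
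\begin{align*}
H(\mathbf 1_{\eta\ge t}|\eta+\eta')&\le\Prob(\eta+\eta'\ge t/2)+2\sqrt{\Prob(\eta\ge t,\ \eta+\eta'<t/2)}\\
&\le\Prob(\eta+\eta'\ge t/2)+\Prob(\eta\ge t)+\Prob(\eta'<-t/2).
\end{align*}
The case $t<0$ is symmetric. Integration gives the bound $2\E|\eta+\eta'|+\E|\eta|+2\E|\eta'|$, and (\ref{local}) follows.

Now let $\theta_0,\theta_1,\dots$ be independent and uniform on the unit cube. Put $Q_s(x)=\fl{T^sx+\theta_s}$ and $F_s=(Q_0,\dots,Q_s)$. For large $s$, $Q_s$ separates the atoms of $\mu$. For fixed shifts, the chain rule therefore gives
\begin{equation}\label{chain}
kH(\Xi_1|Q_0(\Xi_1))\le H(\Sigma)+\sum_{s\ge0}\sum_{i=1}^kH\big(Q_{s+1}(\Xi_i)\,\big|\,\Sigma,F_s(\Xi_1),\dots,F_s(\Xi_k)\big).
\end{equation}
The left side is at least $k(H(\Xi_1)-H(\fl{\Xi_1})-C)$.

Fix $\theta_0,\dots,\theta_s$. Given the values $F_s(\Xi_i)$, the $\Xi_i$ are still independent. Apply (\ref{local}) to each coordinate of the vectors $T^{s+1}\Xi_i$. The average over $\theta_{s+1}$ of the $s$-th term of (\ref{chain}) is then at most
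\[
4k^2d'\,\E|T^{s+1}(\Xi-\Xi')|,
\]
where $\Xi$ has law $\mu$ and $\Xi'$ is a conditionally independent copy given $F_s(\Xi)$. This is a coupling of $\mu$ with itself, and $|T^s(\Xi-\Xi')|<\sqrt{d'}$.

If $\Xi\ne\Xi'$, let $t>s$ be the first index with $|T^t(\Xi-\Xi')|\ge\sqrt{d'}$. Then $T^t(\Xi-\Xi')\in\Omega$. Consequently
\[
\E|T^{s+1}(\Xi-\Xi')|\le\sqrt{d'}\,\|T\|\sum_{t>s}\rho^{t-s-1}m(T^t\mu,\Omega).
\]
Summing over $s$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{Pcore}}\label{Score}
We argue by induction on $\dim V$. The case $V=\{0\}$ is trivial. Given $\zeta$, the $\xi_j$ are independent, and the law of $\xi_j$ depends only on $\zeta_j$. The limits $g_W$ exist by subadditivity, and $H(S_n|\zeta)\ge ng_{\{0\}}$.

\medskip\noindent\textbf{Step 1: the limit and the upper bound.}
Put $a_n=H(\fl{S_n}|\zeta)$ and $R_n=\sum_{-\infty<j<n}T^j\xi_j=S_n+R_0$. The vector $R_0$ is bounded, and independent of $S_n$ given $\zeta$. By stationarity, $H(\fl{T^\ell R_n}|\zeta)=a_{n+\ell}+O(1)$. Here and below, $O(1)$ is uniform in $n,\ell\ge0$. Conditioning on $R_0$ gives
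\begin{equation}\label{finer}
H(\fl{T^\ell S_n}|\zeta)\le a_{n+\ell}+O(1).
\end{equation}
Moreover, $\fl{T^\ell R_n}$ determines $\fl{S_n}$ up to a bounded number of values. Hence
\begin{equation}\label{super}
a_{n+\ell}+O(1)\ge a_n+H(\fl{T^\ell R_n}|S_n,\zeta)\ge a_n+a_\ell-O(1),
\end{equation}
and $\kappa=\lim a_n/n$ exists.

Let $W$ be invariant. Since $T^{-n}S_n$ is bounded, the values of $S_n$ in one coset of $W$ lie in a translate of $T^nB$, for a fixed ball $B$ of $W$. This ellipsoid contains $B$ and has volume proportional to $\exp(n\chi_T(W))$. So each of its translates meets $O(\exp(n\chi_T(W)))$ unit cubes, and
\[
\kappa\le\chi_T(W)+g_W .
\]
It remains to find a subspace giving equality. If $\kappa=g_{\{0\}}$ we are done. Assume from now on that $\gamma=g_{\{0\}}-\kappa>0$.

\medskip\noindent\textbf{Step 2: disjoint blocks with many close pairs.}
This step follows \cite{OAI,KK}. For a finite interval $J\subset\N$, let $\mu_J$ be the conditional law of $\sum_{j\in J}T^j\xi_j$ given $\zeta$. We claim that there are disjoint intervals $J_1,J_2,\dots$ with
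\begin{equation}\label{diverge}
\sum_i\E\,m(\mu_{J_i},\Omega)=\infty .
\end{equation}

Fix $k$ with $|\mathcal A|\log(k+1)\le k\gamma/2$. A sum of $k$ copies of $T^\ell S_n$ takes at most $(k+1)^{n|\mathcal A|}$ values, since only the number of occurrences of each symbol at each position matters. Apply Lemma \ref{Lpairs} to $T^\ell\mu_{[0,n)}$ and average over $\zeta$. By (\ref{finer}) and stationarity,
\[
k\big(ng_{\{0\}}-a_{n+\ell}-O(1)\big)\le\frac{nk\gamma}2+C_k\Big(1+\sum_{t\ge\ell}\E\,m(\mu_{[t,t+n)},\Omega)\Big).
\]
For fixed $\ell$ and large $n$, the last sum is therefore at least $n\ep$, where $\ep=k\gamma/(4C_k)$ does not depend on $\ell$. It has finitely many nonzero terms, because $T$ is expanding.

Restrict $t$ to the best residue class modulo $n$. We obtain finitely many disjoint intervals in $[\ell,\infty)$ whose total contribution is at least $\ep$. Repeating the construction, each time with $\ell$ beyond the intervals already chosen, proves (\ref{diverge}).

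\medskip\noindent\textbf{Step 3: a subspace of asymptotic invariance.}
We now use a closed group of translations normalized by $T$, a device familiar from measure rigidity \cite{KS}. Let $\nu_n$ be the conditional law of $R_n$ given $\zeta$. For $f\in L^1(V)$ put $f_w=f(\cdot-w)$, and define
\[
\Gamma=\big\{w\in V:\ \lim_n\E\|\nu_n*(f-f_w)\|_1=0\ \text{ for all }f\in L^1(V)\big\}.
\]
This is a group. It is closed, by continuity of translations in $L^1$. Since $\nu_{n+1}$ is distributed as $T\nu_n$, a change of variables shows that $T\Gamma=\Gamma$. We claim that $\Gamma\ne\{0\}$.

By (\ref{diverge}) and compactness, there is $w\in\Omega$ such that $\sum_i\E\,m(\mu_{J_i},B_\delta)=\infty$ for every $\delta>0$, where $B_\delta$ is the ball of radius $\delta$ about $w$. Fix $\delta$. The variables $m(\mu_{J_i},B_\delta)$ are independent and lie in $[0,1]$, so their sum diverges almost surely. Fix a value of $\zeta$ for which it diverges.

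Generate the contribution of the block $J_i$ as $\Xi_i'+\beta_i(\Xi_i-\Xi_i')$. Here $(\Xi_i,\Xi_i')$ is a coupling attaining $m(\mu_{J_i},B_\delta)$, $\beta_i$ is a fair bit, and all these pairs and bits are independent. By the Borel--Cantelli lemma, infinitely many differences $\Xi_i-\Xi_i'$ lie in $B_\delta$. Fix $M$. With probability tending to $1$ as $n\to\infty$, the first $M$ such blocks lie in $[0,n)$. Condition on everything except their bits. After relabeling, $R_n$ is then a constant plus $\sum_{i=1}^M\beta_iw_i$, with all $w_i\in B_\delta$.

The Binomial$(M,\frac12)$ law and its translate by $1$ are at total variation distance at most $M^{-1/2}$. Choose the positions of the ones along a common uniform random ordering. This couples two uniform bit vectors so that, with probability at least $1-M^{-1/2}$, the second is obtained from the first by turning one $0$ into a $1$. The two sums then differ by an element of $B_\delta$. Therefore
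\[
\limsup_n\|\nu_n*(f-f_w)\|_1\le\sup_{|v|\le\delta}\|f-f_v\|_1+2M^{-1/2}\|f\|_1
\]
almost surely. The norms on the left are bounded by $2\|f\|_1$, so the same estimate holds for their expectations. Letting $M\to\infty$ and $\delta\to0$ gives $w\in\Gamma$.

The nonzero vectors $T^{-j}w$ belong to $\Gamma$ and tend to $0$. A closed subgroup of $V$ which is not discrete contains a line. So the largest linear subspace $W$ contained in $\Gamma$ is nonzero, and it is $T$-invariant.

\medskip\noindent\textbf{Step 4: passage to the quotient.}
Denote reduction modulo $W$ by a bar. Put $\bar a_\ell=H(\fl{\bar S_\ell}|\zeta)$ and $\bar\kappa=\lim\bar a_\ell/\ell$. We claim that
\begin{equation}\label{quot}
\kappa\ge\chi_T(W)+\bar\kappa .
\end{equation}

Fix $\ell$. Let $\eta$ be uniform on the image under $T^{-\ell}$ of the unit ball of $V$, and let $\omega$ be uniform on the unit ball of $W$. Take them independent of each other and of all other variables. Put $\Xi=R_n+\eta$ and $\Xi'=\Xi+\omega$. Since $W\subseteq\Gamma$, dominated convergence shows that the total variation distance $\ep_n$ between the laws of $(\Xi,\zeta)$ and $(\Xi',\zeta)$ tends to $0$.

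Define $\Phi(x)=\fl{T^\ell x}$ and $\Psi(x)=(\fl x,\fl{T^\ell\bar x})$. The value $\Phi(x)$ determines $\Psi(x)$ up to a number of possibilities bounded independently of $\ell$. Thus
\begin{equation}\label{twoterms}
a_{n+\ell}+O(1)\ge H(\Psi(\Xi)|\zeta)+H(\Phi(\Xi)|\Psi(\Xi),\zeta).
\end{equation}
The vector $\Psi(\Xi)$ is at bounded distance from $(\fl{S_n},\fl{T^\ell\bar R_n})$. Conditioning on $S_n$ as in (\ref{super}), we see that the first term on the right is at least $a_n+\bar a_\ell-O(1)$.

Consider the second term. Given $\Psi$, the function $\Phi$ takes at most $M_\ell<\infty$ values. Write the laws of $(\Xi,\zeta)$ and $(\Xi',\zeta)$ as mixtures with a common component of weight $1-\ep_n$. This shows that replacing $\Xi$ by $\Xi'$ changes the term by at most $H_2(\ep_n)+\ep_n\log M_\ell$, which tends to $0$. Next,
\[
H(\Phi(\Xi')|\Psi(\Xi'),\zeta)\ge H(\Phi(\Xi')|\Xi,\zeta)-H(\Psi(\Xi')|\Xi,\zeta)\ge\ell\chi_T(W)-O(1).
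\]
Indeed, given $\Xi$, the variable $\Psi(\Xi')$ takes boundedly many values, while $T^\ell\Xi'$ is uniform on an ellipsoid in a coset of $W$, of volume proportional to $\exp(\ell\chi_T(W))$.

Inserting these bounds in (\ref{twoterms}), we get
\[
\ell\kappa\ge\liminf_n(a_{n+\ell}-a_n)\ge\ell\chi_T(W)+\bar a_\ell-O(1).
\]
Dividing by $\ell$ and letting $\ell\to\infty$ proves (\ref{quot}).

By the induction hypothesis applied to $V/W$, there is an invariant $W'\supseteq W$ with $\bar\kappa=\chi_T(W')-\chi_T(W)+g_{W'}$. Hence $\kappa\ge\chi_T(W')+g_{W'}$. Together with Step 1, this proves the proposition.\qed

\subsection{Proof of Corollary \ref{Cosc}}\label{Sosc}
Choose coordinates in which $A$ is the rotation by $\theta$. Every error word is neutral. By Theorem \ref{Tdioph}(a) it suffices to show that (D) fails. We may assume that no word has zero residue.

Let $e$ have length $\ell$, weight $w$, energy $\En$ and residue $r$, with $8wr\le\frac12$. Put $Q=\fl{r^{-2}}$. Consider the copies of $e$ delayed by $0,1,\dots,Q$ steps and padded with zeros to length $\ell+Q$. Each has energy at most $\En+Qr^2\le\En+1$, and its final state lies on the circle of radius $r$.

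A greedy choice gives at least $(wr)^{-2}>5$ copies with pairwise disjoint supports. Five of them have their final states in an arc of length at most $8\pi w^2r^3$. The state trajectories $v_1,\dots,v_5$ of these five satisfy, as in Plotkin's bound,
\[
\sum_{i<j}\|v_i-v_j\|_2^2\le5\sum_i\|v_i\|_2^2\le25(\En+1).
\]
So one of the ten differences is an error word with
\[
w'=2w,\qquad\En'\le\tfrac52(\En+1),\qquad8w'r'\le128\pi(wr)^3\le(8wr)^3 .
\]

Start from a word with polynomial $\delta(z^m-1)$, where $0\ne\delta\in\mathcal D$ and $m\theta$ is so close to $2\pi\Z$ that $8wr\le\frac12$. After $j$ iterations the energy is $O((5/2)^j)$ and the residue is at most $2^{-3^j}$. Since $3>5/2$, condition (D) fails.\qed

\end{document}
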